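# CLIPPING AFTER FREEZING: A SHARP THRESHOLD AT FREEZE RATE ONE HALF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random freeze sparsifies differentially private SGD (DP-SGD) by discarding a fraction $r$ of the gradient coordinates before clipping. Unlike ordinary clipping, this changes the direction of an example's expected update. We determine the cost of repairing this, over all per-example rules that read and update only the active coordinates. Let coordinates be frozen independently. For every gradient of norm at least one, require the expected update to be within $\beta$ of a vector with the gradient's direction and at least unit length. For $r<1/2$, an explicit rule achieves $\beta=0$ with sensitivity $1/\sqrt{1-2r}$, and this is the best dimension-free constant. The optimal dimension-free sensitivity is $\Theta(\sqrt{\log(1/\beta)})$ at $r=1/2$ and $\Theta(\beta^{-(2r-1)/(1-r)})$ for $r>1/2$. We also give, for every $0<r<1$, a separable logistic regression problem on which uncorrected random freeze, with a small clipping bound and learning rate, eventually misclassifies every example with high probability.

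## 1 INTRODUCTION

DP-SGD (Abadi et al., 2016) clips each per-example gradient and adds Gaussian noise proportional to the clipping bound. Clipping reweights the examples, but each example still pushes in its own descent direction. Several guarantees rest on this property. For convex generalized linear models, for instance, it makes the mean update the gradient of a convex function (Song et al., 2021).

Zhu & Blaschko (2021) propose *random freeze*, which draws a set $S\subseteq[d]$ of active coordinates and releases

$$\sum_i g_{i,S}\min\Big(1,\frac{C}{\|g_{i,S}\|}\Big)+C\sigma Z_S,\qquad Z\sim\mathcal N(0,I_d). \tag{1}$$

Here $g_S$ is $g$ with the entries outside $S$ set to zero. They report no loss of accuracy at freeze rates up to $r=0.7$. Their Appendix G leaves open the comparison with clipping first and freezing afterwards, and expects freezing first to be better.

Freezing first has the advantage that the frozen partial derivatives are never needed. However, the clipping factor then depends on the mask, so the expected update need not be parallel to $g$. We ask how far any replacement for the clipping step can remedy this.

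Throughout, $0<r<1$ and $p=1-r$. An *independent mask* keeps each coordinate independently with probability $p$. A *fixed-size mask* is a uniform subset of size $\lfloor pd\rfloor$. A *rule* is a function $\psi(S,g_S)\in\mathbb R^d$ supported on $S$. Its *sensitivity* is $\sup\|\psi\|$, which sets the scale of the noise. Internal randomness does not help, since averaging over it preserves the mean and does not increase the sensitivity.

**Definition 1.** *A rule is $(\beta,R)$-faithful if for every $g$ with $1\le\|g\|\le R$ there is an $h\ge1$ such that*

$$\Big\|\mathbb E_S[\psi(S,g_S)]-h\frac{g}{\|g\|}\Big\|\le\beta .$$

Without freezing, clipping at $C=1$ is $(0,\infty)$-faithful with sensitivity one. Let $K(r,\beta)$ be the supremum over $d$ of the infimal sensitivity of $(\beta,\infty)$-faithful rules under independent masks. Put

$$a=\frac{2r-1}{1-r}.$$

Implied constants depend only on $r$, and $0/0=0$.

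**Theorem 1.** *If $r<1/2$, then*

$$K(r,0)=\lim_{\beta\downarrow0}K(r,\beta)=\frac1{\sqrt{1-2r}}. \tag{2}$$

*Otherwise, as $\beta\downarrow0$,*

$$K(r,\beta)=\begin{cases}\Theta\big(\sqrt{\log(1/\beta)}\big),&r=1/2,\\ \Theta(\beta^{-a}),&r>1/2.\end{cases} \tag{3}$$

*For each $\tau\ge0$, the same upper bounds hold for rules whose mean is within $\beta$ of $g/(\tau+\|g\|)$ for all $g$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. At $r=0.7$ the sensitivity is of order $\beta^{-4/3}$, and at $r=0.9$ it is of order $\beta^{-8}$.

### 1.1 RELATED WORKS

Zhu & Blaschko (2021; 2023) analyze random freeze by the method of Chen et al. (2020). Their bounds contain a bias term that is small for nearly symmetric gradient noise. Zhang & Xie (2026) learn the mask privately and also mask before clipping, and their bound likewise retains a clipping-bias term. Bu et al. (2021) and Ullah et al. (2026) clip using randomized norm estimates, but their sketches depend on the whole gradient. The map $g/(\tau+\|g\|)$ is the automatic clipping of Bu et al. (2023). *Learning with Erasures* (arXiv:2612.39885) designs a convex loss for margin classification whose gradient has a bounded unbiased estimate from erased features. We instead estimate the normalization of an arbitrary unbounded vector.

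The closest mathematical work is on lossy population recovery, where one estimates the probability of the all-zero string from strings with erased bits. Dvir et al. (2012) observed that the unbiased estimator $(-r/p)^n$, with $n$ the number of observed ones, is bounded for $r\le1/2$. Moitra & Saks (2013) treated all erasure rates. Polyanskiy et al. (2017) established the phase transition at $1/2$ and the optimal sample complexity up to logarithms; see also De et al. (2017). The threshold, the exponent $a$ and the complex-analytic test function in Appendix C all have their origin in that scalar problem.

We also borrow binomial smoothing from Efron & Thisted (1976) and Orlitsky et al. (2016). Laguerre polynomials are used for a related problem by Jana et al. (2020). Our use of Ramsey's theorem follows the construction of spreading models by Brunel & Sucheston (1974).

### 1.2 OUR CONTRIBUTION

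The scalar theory concerns one indicator of a binary string. A gradient has arbitrarily many real entries at unrelated scales, and privacy requires a bound on the Euclidean norm of the entire output for every mask.

We lift scalar estimators to vector rules and bound their norm by a race between two exponential clocks per coordinate. Conversely, we reduce arbitrary rules to a problem in $\ell_2$ that the Laguerre transform makes explicit. The bounds match exactly below one half, and up to constant factors at and above it. To our knowledge, no unbiased normalization from a random subset of coordinates with dimension-free sensitivity was previously known.

We also show that the obstruction above one half persists, up to logarithms, for bounded gradients and ranked masks (Theorem 3). Theorems 2 and 4 give consequences for optimization.

## 2 ANALYSIS OF FREEZING BEFORE CLIPPING

### 2.1 THE COST OF LOSING THE DIRECTION

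Suppose that the mean update $\mu$ of a nonzero gradient $g$ is not a nonnegative multiple of $g$. Then some $v$ satisfies $\langle v,g\rangle>0>\langle v,\mu\rangle$. On the single loss $\langle g,w\rangle$, restricted to a line parallel to $v$, the expected step goes uphill. For random freeze, failure also occurs without constraints.

**Theorem 2.** *Fix $r\in(0,1)$ and let $d$ be sufficiently large. Consider the losses $\log(1+e^{-\langle w,z_i\rangle})$ with $z_i=2d\,e_i-\mathbf 1$, $i\in[d]$, for which $w=\mathbf 1$ has positive margin on every example. Run full-batch random freeze from $w_0=0$, with fresh independent or fixed-size masks, $0<C\le1/4$, any fixed $\sigma$, and constant learning rate $\gamma$. With probability tending to one as $\gamma\downarrow0$, all margins $\langle w_t,z_i\rangle$ tend to $-\infty$.*

*Under Algorithm 1 below, with $\mathcal W=\mathbb R^d$, $\tau=0$ and $\beta\le1/(4d)$, all margins tend to $+\infty$ almost surely.*

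The proof is in Appendix D. The failure resembles the instability of signed-regressor adaptive filters (Sethares et al., 1988). It is consistent with Theorem 2 of Zhu & Blaschko (2021), and shows that the bias term there cannot be neglected in general.

### 2.2 TRADE-OFF BETWEEN BIAS AND PERTURBATION

With sensitivity $K$ and noise multiplier $\sigma$, the noise on the active coordinates has expected squared norm $pK^2\sigma^2d$. The following table compares the orders of operation at equal privacy and with the same mean update $g/\|g\|$.

| Method | Expected squared noise norm, divided by $\sigma^2d$ |
|---|---|
| Normalize without freezing | $1$ |
| Normalize, freeze, divide by $p$ | $1/(1-r)$ |
| Freeze first, best dimension-free rule, $r<1/2$ | $(1-r)/(1-2r)$ |
| Freeze first, $r\ge1/2$ | unbounded as $d\to\infty$ |

For $r<1/2$ we have $(1-r)/(1-2r)>1/(1-r)$. Thus, when every direction must be preserved, freezing first is strictly more costly. The extra cost is a constant factor precisely when $r<1/2$.

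The lower bound in Theorem 1 uses gradients with widely separated entries. The next result shows that a polynomial range and a polylogarithmic dimension already suffice, up to logarithmic factors.

**Theorem 3.** *For $r>1/2$ there is a constant $A_r$ with the following property. Let $K\ge3$, $d\ge A_r\log^3K$, $0\le\beta\le1/2$ and $1\le R<\infty$. Let the mask be independent, or have any law that does not depend on $g$ and satisfies $|S|\le pd$. If a $(\beta,R)$-faithful rule has sensitivity at most $K$, then*

$$\min\{R,\beta^{-a}\}\le A_rK(\log K)^{2+a}. \tag{4}$$

The proof is in Appendix C. The theorem covers masks fixed by a prior ranking of the coordinates.

For independent masks it is tight up to logarithms. Theorem 1 gives sensitivity $O(\beta^{-a})$, while clipping $g_S$ at $R$ and dividing by $p$ gives $R/p$. In particular, above one half an exactly faithful rule can gain only logarithmic factors over leaving all admissible gradients unclipped.

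### 2.3 CONVERGENCE RATE OF THE CORRECTED METHOD

Let $\ell_1,\dots,\ell_n$ be differentiable losses, and let $\mathcal W$ be a closed convex set of diameter $D$. The mean update of DP-SGD with automatic clipping is

$$\bar g(w)=\frac1n\sum_i\frac{\nabla\ell_i(w)}{\tau+\|\nabla\ell_i(w)\|}.$$

We use zero-concentrated differential privacy (zCDP; Bun & Steinke, 2016). Two datasets are neighbors if one is obtained from the other by replacing a loss with zero.

**Theorem 4.** *Let $\alpha=\sqrt d/(n\sqrt\rho)\le1/2$, $T\ge2/(p\alpha^2)$ and $\sigma^2=T/(2\rho)$. Algorithm 1 is $\rho$-zCDP. For suitable $\gamma$ and $\beta$, and every $u\in\mathcal W$,*

$$\frac1T\sum_{t<T}\mathbb E\langle\bar g(w_t),w_t-u\rangle\le\begin{cases}D\alpha\sqrt{(1-r)/(1-2r)},&r<1/2,\\ O\big(D\alpha\sqrt{\log(1/\alpha)}\big),&r=1/2,\\ O\big(D\alpha^{(1-r)/r}\big),&r>1/2.\end{cases} \tag{5}$$

The proof is in Appendix D. It needs neither symmetry nor a bound on the gradients.

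For convex generalized linear losses and $\tau>0$, the field $\bar g$ is the gradient of a convex surrogate loss. Equation 5 then bounds the excess surrogate loss of the average iterate $\bar w$. For convex $G_i$-Lipschitz losses with a common minimizer $u$ on $\mathcal W$, it bounds $\frac1n\sum_i\mathbb E[\ell_i(\bar w)-\ell_i(u)]/(\tau+G_i)$.

## 3 TECHNICAL DETAILS

---

**Algorithm 1:** Faithful random freeze

**Input:** $w_0\in\mathcal W$; $\gamma,\sigma,T$; the rule $\psi$ of Appendix A for $(r,\beta,\tau)$, with sensitivity bound $K$.

**for** $t=0,\dots,T-1$ **do**

1. Draw an independent mask $S$ and $Z\sim\mathcal N(0,I_d)$.
2. Set $\tilde g_t=\frac1n\big(\sum_i\psi(S,\nabla\ell_i(w_t)_S)+K\sigma Z_S\big)$.
3. Set $w_{t+1}=\Pi_{\mathcal W}(w_t-\gamma\tilde g_t)$.

---

### 3.1 THE OPTIMAL RULE BELOW ONE HALF

For $r<1/2$ and $\tau=0$, the rule is

$$\psi(S,g_S)_j=\frac{g_j}{p}\int_0^\infty\frac{e^{-tg_j^2}}{\sqrt{\pi t}}\prod_{i\in S\setminus\{j\}}\frac{e^{-tg_i^2}-r}{p}\,dt \tag{6}$$

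for $j\in S$ with $g_j\ne0$, and zero elsewhere.

The factors in the product can be negative, and this supplies the correction. A small coordinate is overweighted when a large coordinate is frozen. To compensate, the rule moves the small coordinate backwards when the large one is active.

For a given $t$, prefix and suffix products evaluate all the integrands in $O(|S|)$ operations. Our results concern the exact integral. Projecting a numerical approximation onto the ball of radius $K$ preserves privacy.

### 3.2 INDEPENDENT MASKS VS. FIXED-SIZE MASKS

Zhu & Blaschko (2021) use fixed-size masks. The lower bounds of Theorem 1 apply to these as $d\to\infty$, because Lemma 4 assumes only that $|S|/d\to p$ in probability. The upper bounds hold with the same sensitivity and an additional bias that tends to zero as $d\to\infty$, uniformly in $g$. This is shown at the end of Appendix A.

## 4 DISCUSSION AND CONCLUSIONS

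One can freeze any fraction of the coordinates below one half, never compute their derivatives, and still reproduce the normalized gradient exactly in expectation with dimension-free sensitivity. At one half and beyond this is impossible, and Theorem 1 gives the cost of approximation.

Our lower bounds concern the worst-case sensitivity of a rule that sees one mask. They are not lower bounds on the risk of arbitrary multi-round algorithms, and we do not claim that Equation 5 is minimax. They also leave room for the gains observed on particular gradient distributions. We have not evaluated the new rules experimentally.

# A THE UPPER BOUNDS

Fix $\tau\ge0$ and define

$$\kappa(t)=\int_0^\infty e^{-\tau v}\frac{v}{2t}e^{-v^2/(4t)}\,dv\in(0,1].$$

Integrate the identity $e^{-vy}=\int_0^\infty v(4\pi t^3)^{-1/2}e^{-v^2/(4t)-ty^2}dt$ against $e^{-\tau v}dv$. For $y>0$ this gives

$$\frac1{\tau+y}=\int_0^\infty\frac{\kappa(t)}{\sqrt{\pi t}}e^{-ty^2}\,dt. \tag{7}$$

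For $x\in\mathbb R^d$, let $N_j(t)$ be a sum of independent Bernoulli variables with means $1-e^{-tx_i^2}$, $i\ne j$. For a bounded real sequence $c=(c_n)_{n\ge0}$, define

$$\Psi_c(x)_j=x_j\int_0^\infty\frac{\kappa(t)}{\sqrt{\pi t}}e^{-tx_j^2}\,\mathbb E[c_{N_j(t)}]\,dt, \tag{8}$$

with value zero if $x_j=0$. This is linear in $c$, and $|\Psi_c(x)_j|\le\|c\|_\infty$. Hence $\Psi$ commutes with series that converge in $\ell_\infty$.

All our rules have the form $\psi(S,g_S)=\Psi_c(g_S)$. Write

$$\delta=(1,0,0,\dots),\qquad(\mathcal T_pc)_n=p\,\mathbb E[c_{\mathrm{Bin}(n,p)}].$$

**Lemma 1.** *For every $d$ and all $x,g\in\mathbb R^d$:*

1. *$\Psi_\delta(x)=x/(\tau+\|x\|)$.*
2. *Under independent masks, $\mathbb E_S\Psi_c(g_S)=\Psi_{\mathcal T_pc}(g)$.*
3. *$\|\Psi_c(x)\|^2\le2\|c\|_1\|c\|_\infty$.*
4. *If $c_n=(-\zeta)^n$ with $0\le\zeta<1$, then $\|\Psi_c(x)\|^2\le1/(1-\zeta^2)$.*

*Proof.* Part 1 follows from Equation 7. For part 2, coordinate $j$ survives with probability $p$, and the mask independently retains each success counted by $N_j(t)$ with probability $p$.

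For parts 3 and 4, discard the zero coordinates. Write each $\Psi_c(x)_j^2$ as a double integral over $(s,t)$, and substitute $s=\lambda u$, $t=(1-\lambda)u$. This gives

$$\|\Psi_c(x)\|^2=\int_0^1\frac{d\lambda}{\pi\sqrt{\lambda(1-\lambda)}}\sum_j\int_0^\infty x_j^2e^{-ux_j^2}\kappa(s)\kappa(t)\,\mathbb E[c_{N_j(s)}]\,\mathbb E[c_{N_j(t)}]\,du. \tag{9}$$

The outer measure is a probability measure. Given $\lambda$, attach to each coordinate $i$ a red exponential clock of rate $\lambda x_i^2$ and a blue one of rate $(1-\lambda)x_i^2$. All clocks are independent, and each rings once.

Let $U_j$ be the time of the first ring of coordinate $j$. It has density $x_j^2e^{-ux_j^2}$. Let $X_j$ and $Y_j$ count the red and blue rings strictly before $U_j$. Given $U_j=u$, they are independent and have the laws of $N_j(\lambda u)$ and $N_j((1-\lambda)u)$. Equation 9 therefore reads

$$\|\Psi_c(x)\|^2=\mathbb E\sum_j\omega_jc_{X_j}c_{Y_j},\qquad\omega_j=\kappa(\lambda U_j)\kappa((1-\lambda)U_j)\in[0,1]. \tag{10}$$

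Almost surely no two rings coincide. Coordinates whose first ring is red have distinct values of $X_j$, so together they contribute at most $\|c\|_1\|c\|_\infty$. The same holds for blue, using $Y_j$. This proves part 3.

The numbers $X_j+Y_j$ are distinct over all $j$, because they are the ranks of distinct rings. For $c_n=(-\zeta)^n$, the terms of odd rank are nonpositive. The terms of even rank sum to at most $\sum_{k\ge0}\zeta^{2k}$. This proves part 4. □

Let $L_n$ be the Laguerre polynomials and $\varphi_n(t)=e^{-t/2}L_n(t)$. The $\varphi_n$ form an orthonormal basis of $L^2(0,\infty)$, and we write $\hat b_n=\int b\varphi_n$. We use the classical identities

$$\mathbb E[L_{\mathrm{Bin}(n,p)}(t)]=L_n(pt),\qquad-(t\varphi_n')'+\tfrac t4\varphi_n=(n+\tfrac12)\varphi_n. \tag{11}$$

We also use the following bound, which is uniform in $n\ge0$ and $t>0$:

$$|\varphi_n(t)|=O\big(t^{-1/4}(1+|4n+2-t|)^{-1/4}\big). \tag{12}$$

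It follows from Thangavelu (1993, Lemma 1.5.3). With $\nu=4n+2$, that lemma bounds $|\varphi_n(t)|$ by constant multiples of $1$, $(\nu t)^{-1/4}$, $\nu^{-1/4}(\nu^{1/3}+|\nu-t|)^{-1/4}$ and $e^{-\Omega(t)}$ on the four intervals separated by $1/\nu$, $\nu/2$ and $3\nu/2$.

**Lemma 2.** *For $b\in L^2(0,\infty)$, the sequence $\mathcal T_p\hat b$ consists of the coefficients of $s\mapsto b(s/p)e^{-rs/(2p)}$.*

*Proof.* By Equation 11, $(\mathcal T_p\hat b)_n=p\int b(t)e^{-t/2}L_n(pt)\,dt$. Substitute $s=pt$. □

**Lemma 3.** *Let $l\ge0$. Suppose $b\in C^2[0,\infty)$ vanishes outside $[l-1,l+1]$ and $|b|,|b'|,|b''|\le1$. Then $\|\Psi_{\hat b}(x)\|=O(1)$, uniformly in $l$, $d$ and $x$.*

*Proof.* Put $M=l+1$. Integrate by parts twice using Equation 11; the factor $t$ removes the boundary terms at zero. Parseval's identity then gives

$$\sum_n(n+\tfrac12)^2\hat b_n^2=\|-(tb')'+tb/4\|_2^2=O(M^2). \tag{13}$$

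Equation 12 gives $|\hat b_n|=O\big(M^{-1/4}(1+|4n-l|)^{-1/4}\big)$.

For $k=1,2,4,\dots$, let $c^{(k)}$ be the restriction of $\hat b$ to $\{n:k\le1+|4n-l|<2k\}$. It has $O(k)$ nonzero entries, each of size $O((Mk)^{-1/4})$.

If $k\le4M$, Lemma 1(3) gives $\|\Psi_{c^{(k)}}(x)\|=O((k/M)^{1/4})$.

If $k>4M$, then $n\ge(k-1)/4$ throughout the block. Equation 13 and Cauchy–Schwarz give $\|c^{(k)}\|_1=O(M/\sqrt k)$. Hence $\|\Psi_{c^{(k)}}(x)\|=O((M/k)^{3/8})$.

Both geometric series sum to $O(1)$. □

*Proof of the upper bounds in Theorem 1.* By Lemma 1, the bias relative to $g/(\tau+\|g\|)$ is $\Psi_{\mathcal T_pc-\delta}(g)$. Taking $\tau=0$ gives faithfulness with $h=1$.

*Case 1: $r<1/2$.* Take $c_n=p^{-1}(-r/p)^n$. Then $(\mathcal T_pc)_n=(r-r)^n=\delta_n$, so the bias is zero. By Lemma 1(4), the squared sensitivity is at most

$$\frac1{p^2(1-r^2/p^2)}=\frac1{1-2r}.$$

For $\tau=0$ this is the rule in Equation 6.

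*Case 2: $r=1/2$.* Let $V\sim\mathrm{Bin}(m,1/2)$ and $c_n=2(-1)^n\Pr[V\ge n]$. Then $\|c\|_1=m+2$ and $\|c\|_\infty=2$, so the squared sensitivity is at most $4(m+2)$.

Put $e=\mathcal T_pc-\delta$. We have $e_0=0$. For $n\ge1$, the identity $\sum_{i\le V}(-1)^i\binom ni=(-1)^V\binom{n-1}V$ gives $e_n=2^{-n}\mathbb E[(-1)^V\binom{n-1}V]$. Therefore

$$\sum_ne_nz^n=\frac z{2-z}\Big(\frac{1-z}{2-z}\Big)^m.$$

On $|z|=5/4$, the two fractions have modulus at most $5/3$ and $9/13$. Cauchy's estimate gives $|e_n|\le\frac53(9/13)^m(4/5)^n$. By Lemma 1(3), the bias is at most $5(9/13)^m$. Thus $m=O(\log(1/\beta))$ suffices.

*Case 3: $r>1/2$.* Fix a smooth function $\chi$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $\Lambda\ge1$, take $c=\hat b$ with

$$b(t)=\chi(t-\Lambda)e^{(1/2-p)t}.$$

By Lemma 2, $\delta-\mathcal T_pc$ consists of the coefficients of $(1-\chi(s/p-\Lambda))e^{-s/2}$, which vanishes for $s\le p\Lambda$.

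Split both functions using a smooth partition of unity made of integer translates of one function supported on $[-1,1]$. The sums converge in $L^2$, so their coefficients converge in $\ell_\infty$. Lemma 3 bounds the sensitivity and the bias, respectively, by

$$O\Big(\sum_{0\le l\le\Lambda+2}e^{(1/2-p)l}\Big)=O(e^{ap\Lambda/2}),\qquad O\Big(\sum_{l\ge p\Lambda-1}e^{-l/2}\Big)=O(e^{-p\Lambda/2}).$$

Choose $\Lambda=(2/p)\log(1/\beta)+O(1)$. □

*Fixed-size masks.* Put $q=p-d^{-1/3}$ and draw $V\sim\mathrm{Bin}(d,q)$. If $V\le|S|$, apply $\Psi_c$ to the restriction of $g$ to a uniform $V$-subset of $S$. Otherwise output zero. The mean is within $K\Pr[V>\lfloor pd\rfloor]=o(1)$ of $\Psi_{\mathcal T_qc}(g)$.

All three sequences $c$ lie in $\ell_1$; in Case 3 this follows from Equation 13. The operator $\mathcal T_q$ maps each coordinate vector to a shifted negative binomial distribution, which depends continuously on $q$ in $\ell_1$. Hence $\|\mathcal T_qc-\mathcal T_pc\|_1\to0$. By Lemma 1(3), the additional bias tends to zero uniformly in $g$.

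# B THE LOWER BOUNDS

**Lemma 4.** *Suppose that, along a sequence $d\to\infty$, there are $(\beta,\infty)$-faithful rules of sensitivity at most $K$, and $|S|/d\to p$ in probability. Then there are $c\in\ell_2$ and $h\ge1$ with $\|c\|_2\le K$ and $\|\mathcal T_pc-h\delta\|_2\le\beta$.*

*Proof. Step 1: removing positions.* Call the positive integers *levels*, and give level $k$ the magnitude $k!$. For a finite set $A$ of levels, define $f_d(A)\in\mathbb R^A$ as follows. Draw $S$, and put these magnitudes at distinct uniformly random positions in $S$, with zeros elsewhere. Apply the rule, read its output at those positions, and take the expectation. Use zero when $|S|<|A|$.

We have $\|f_d(A)\|\le K$. Along a diagonal subsequence, $f_d(A)\to f(A)$ for every $A$.

Now put the magnitudes of a nonempty finite set $B$ at distinct uniformly random positions in $[d]$. Given $S$, the probability that exactly the levels in $A\subseteq B$ are active tends in probability to $p^{|A|}r^{|B\setminus A|}$. Given this event, their positions are uniform in $S$. The expected output at the positions of $B$ therefore tends to

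$$F(B)=\sum_{A\subseteq B}p^{|A|}r^{|B\setminus A|}f(A),$$

where vectors are padded with zeros.

Let $u^B$ be the normalization of $(k!)_{k\in B}$. The set of vectors within $\beta$ of $\{hu^B:h\ge1\}$ is closed and convex. By faithfulness, $F(B)$ lies in it, necessarily with $h\le K+\beta$.

*Step 2: removing magnitudes.* List entries in decreasing order of level, starting from index zero. Fix $m$ and $\eta>0$. For each $s\le m$, partition the ball of radius $K$ in $\mathbb R^s$ into finitely many cells of diameter at most $\eta$. Color each $s$-set $A$ by the cell containing $f(A)$.

The infinite Ramsey theorem, applied for $s=1,\dots,m$, gives an infinite set of levels on which the color depends only on $s$. On this set, every $f(A)$ with $|A|=s$ is within $\eta$ of a single vector $f^s$ with $\|f^s\|\le K$. Take $B$ to consist of $m$ of these levels, large enough that $\|u^B-\delta\|\le\eta$.

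Let $\eta\to0$ along a subsequence on which the $f^s$ converge. For the limiting vectors, define

$$F^m_n=p\,\mathbb E[f^{X+Y+1}_X],\qquad 0\le n<m,$$

where $X\sim\mathrm{Bin}(n,p)$ and $Y\sim\mathrm{Bin}(m-1-n,p)$ are independent. They count the active levels above and below the level of index $n$. The vector $F^m$ is the limit of $F(B)$, so $\|F^m-h_m\delta\|\le\beta$ for some $h_m\in[1,K+\beta]$.

*Step 3: removing the number of levels.* Put $c^m=\mathbb E[f^{\mathrm{Bin}(m,p)}]$, with $f^0=0$ and zero padding. Then $\|c^m\|_2\le K$.

For fixed $x\le n$, the total variation distance between $x+1+\mathrm{Bin}(m-1-n,p)$ and $\mathrm{Bin}(m,p)$ tends to zero as $m\to\infty$. Hence $F^m_n-(\mathcal T_pc^m)_n\to0$ for each $n$. Pass to a subsequence on which $h_m$ and all entries of $c^m$ converge, and apply Fatou's lemma. □

*Proof of the lower bounds in Theorem 1.* Let $K>K(r,\beta)$, and take $c$ and $h$ from Lemma 4. Write $c=\hat b$ with $\|b\|_2\le K$. By Lemma 2 and Parseval's identity, the function

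$$e(s)=b(s/p)e^{-rs/(2p)}-he^{-s/2}$$

has norm at most $\beta$. Since $r/p=1+a$, we have $b(s/p)=he^{as/2}+e(s)e^{(1+a)s/2}$. Taking norms on $[0,\Lambda]$ gives, for every $\Lambda>0$,

$$\sqrt p\,K\ge\Big(\int_0^\Lambda e^{as}ds\Big)^{1/2}-\beta e^{(1+a)\Lambda/2}. \tag{14}$$

The same inequality therefore holds with $K(r,\beta)$ in place of $K$.

*Case 1: $r<1/2$.* Let $\beta\downarrow0$ and then $\Lambda\to\infty$. We obtain $p\lim_{\beta\downarrow0}K(r,\beta)^2\ge1/|a|=p/(1-2r)$. Also $K(r,0)\ge K(r,\beta)$.

*Case 2: $r=1/2$.* Take $\Lambda=2\log(1/\beta)$. The right side of Equation 14 is $\sqrt{2\log(1/\beta)}-1$.

*Case 3: $r>1/2$.* Take $\Lambda=2\log(1/(2\beta))-a$, which is at least one for small $\beta$. The first term in Equation 14 is at least $e^{a(\Lambda-1)/2}$, and the second equals half of this quantity. Hence $K(r,\beta)=\Omega(\beta^{-a})$. □

# C GRADIENTS OF BOUNDED NORM

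For a power series, let $\|\cdot\|_1$ denote the sum of the absolute values of its coefficients.

**Lemma 5.** *Let $r>1/2$ and let $\Lambda$ be sufficiently large. There is a real polynomial $P$ of degree at most $M=\lceil\Lambda^2/(2p)\rceil$ such that $P(0)=1$, $\|P\|_1\le\Lambda e^{\Lambda/2}$, and*

$$\|P(1-q+qz)\|_1\le\epsilon\quad\text{for all }0\le q\le p+1/\Lambda,\qquad\text{where }\epsilon=O(\Lambda e^{-a\Lambda/2}).$$

*Proof.* Put $\lambda=1-1/\Lambda$ and

$$G(z)=\exp\Big(\Lambda-\frac\Lambda{1-\lambda z}\Big)=\sum_N\nu_Nz^N.$$

We use the fact that $|y-v|<v$ implies $\mathrm{Re}(1/y)>1/(2v)$. With $v=1$, it gives $|G|\le e^{\Lambda/2}$ on $|z|<1/\lambda$. Hence $|\nu_N|\le e^{\Lambda/2}\lambda^N$ and $\|G\|_1\le\Lambda e^{\Lambda/2}$.

For $|z|\le1+1/\Lambda$, the number $y=1-\lambda(1-q+qz)$ is within $q$ of $v=q+(1-q)/\Lambda$, and $q<v\le p+2/\Lambda$. Thus

$$\mathrm{Re}\frac1y\ge\frac1{2p}-\frac1{p^2\Lambda},\qquad|G(1-q+qz)|\le e^{1/p^2-a\Lambda/2}.$$

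Cauchy's estimate gives $\|G(1-q+qz)\|_1\le(\Lambda+1)e^{1/p^2-a\Lambda/2}$.

Let $P$ be the truncation of $G$ at degree $M$. The discarded part has norm at most $\Lambda e^{\Lambda/2-M/\Lambda}\le\Lambda e^{-a\Lambda/2}$. Substituting $1-q+qz$ does not increase this norm. □

*Proof of Theorem 3.* Choose $\Lambda=(2/a)\log(A'K\log K)$, with $A'$ sufficiently large in terms of $r$. Then $\Lambda=\Theta(\log K)$, Lemma 5 applies, and $K\epsilon\le1/8$.

Put $H=(R-1)/M$. If $H<1$, then $R=O(\log^2K)$ and we are done. Assume $H\ge1$.

For $0\le N\le M$, consider

$$g=e_1+H\sum_{l=1}^Ne_{J_l},$$

where the $J_l$ are independent and uniform on $\{2,\dots,d\}$. We always have $1\le\|g\|\le R$. Let $x_N=\mathbb E[\psi_1]$ and, for $N\ge1$, let $y_N=\mathbb E[\psi_{J_1}/g_{J_1}]$. The expectations are over the mask and the $J_l$.

Faithfulness gives $x_0\ge1/2$ and $|x_N-y_N|\le2\beta$. With $\nu_N$ the coefficients of $P$, it follows that

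$$\frac12\le\Big|\sum_{N\ge0}\nu_Nx_N\Big|+\Big|\sum_{N\ge1}\nu_Ny_N\Big|+2\beta\Lambda e^{\Lambda/2}. \tag{15}$$

Condition on $S$ and put $q=|S\setminus\{1\}|/(d-1)$. The number of $J_l$ in $S$ is $\mathrm{Bin}(N,q)$. Given this number, they are independent and uniform in $S\setminus\{1\}$. The conditional versions of $x_N$ and $y_N$ are therefore

$$\mathbb E[f(\mathrm{Bin}(N,q))]\qquad\text{and}\qquad q\,\mathbb E[\tilde f(\mathrm{Bin}(N-1,q))].$$

Here $f$ and $\tilde f$ do not depend on $N$, and $|f|\le K$, $|\tilde f|\le K/H$.

If $q\le p+1/\Lambda$, the first sum in Equation 15 is conditionally at most $K\epsilon$ in absolute value. The second is at most

$$\frac KH\Big\|\frac{P(1-q+qz)-1}{1-q+qz}\Big\|_1\le\frac KH\cdot\frac{1+\epsilon}{1-2q}=O(K/H).$$

For independent masks, Hoeffding's inequality gives $\Pr[q>p+1/\Lambda]\le e^{-2(d-1)/\Lambda^2}$. For masks with $|S|\le pd$, this event is empty once $d-1\ge\Lambda$. Its contribution to the two sums is at most $2K\Lambda e^{\Lambda/2-2(d-1)/\Lambda^2}$, which is at most $1/8$ when $d\ge A_r\log^3K$. Thus

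$$\frac14\le O(K/H)+2\beta\Lambda e^{\Lambda/2}.$$

If the first term is at least $1/8$, then $R=O(K\log^2K)$. Otherwise the second term is at least $1/8$, and $\beta^{-a}=O(K(\log K)^{1+a})$. □

# D CONSEQUENCES FOR OPTIMIZATION

*Proof of Theorem 2.* We have $\langle\mathbf 1,z_i\rangle=d$. The $i$th gradient is $-z_i/(1+e^{\langle w,z_i\rangle})$, and every entry of $z_i$ has modulus at least one. While all margins are at most one, every nonempty masked gradient therefore has norm at least $1/4\ge C$. During this time,

$$w_{t+1}=w_t+\gamma CX_t,\qquad X_t=\frac1d\Big(\sum_i\frac{z_{i,S}}{\|z_{i,S}\|}-\sigma Z_S\Big).$$

The $X_t$ are i.i.d. and do not depend on $\gamma$. By symmetry, $\mathbb EX_t$ is a multiple of $\mathbf 1$.

If $1\in S$, then $\langle\mathbf 1,z_{1,S}\rangle\le2d-1\le\|z_{1,S}\|$. Otherwise $\langle\mathbf 1,z_{1,S}\rangle/\|z_{1,S}\|=-\sqrt{|S|}$. For large $d$ we obtain

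$$\mathbb E\langle\mathbf 1,X_t\rangle\le1-\mathbb E\big[\sqrt{|S|}\,1_{\{1\notin S\}}\big]<0.$$

By the strong law of large numbers, $\sum_{s<t}\langle X_s,z_i\rangle\to-\infty$ for every $i$. The supremum $M$ of these sums over $t$ and $i$ is thus finite almost surely. On the event $\gamma CM\le1$, the algorithm follows this random walk forever. The probability of that event tends to one as $\gamma\downarrow0$.

For $\tau=0$, the map $\Psi_c$ is odd and invariant under positive scaling. Algorithm 1 is therefore also a random walk on this problem. Its mean increment, divided by $\gamma$, is within $\beta$ of $\mathbf 1/\|z_1\|$. Each margin has drift at least $\gamma(d/\|z_1\|-\beta\|z_1\|)$. This is positive because $\|z_1\|^2<4d^2$, and the strong law finishes the proof. □

*Proof of Theorem 4.* Given its mask, each step is a Gaussian mechanism with noise multiplier $\sigma$, and is therefore $1/(2\sigma^2)$-zCDP. These parameters add under composition (Bun & Steinke, 2016), giving $\rho$.

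Conditionally on $w_t$, the mean of $\tilde g_t$ is within $\beta$ of $\bar g(w_t)$, and

$$\mathbb E\|\tilde g_t\|^2\le V:=K^2\Big(1+\frac{p\sigma^2d}{n^2}\Big)\le TK^2p\alpha^2.$$

Projection is nonexpansive, so

$$\mathbb E\|w_{t+1}-u\|^2\le\mathbb E\|w_t-u\|^2-2\gamma\,\mathbb E\langle\bar g(w_t),w_t-u\rangle+2\gamma\beta D+\gamma^2V.$$

Sum over $t$ and take $\gamma=D/\sqrt{TV}$. The left side of Equation 5 is then at most $D(\sqrt p\,K\alpha+\beta)$. Apply the upper bounds of Theorem 1 with $\beta=0$, $\beta=\alpha$ and $\beta=\alpha^{p/r}$ in the three respective cases. □
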